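# Semi-supervised Estimation of Means: Sharp Thresholds for Univariate Polynomial Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms the semi-supervised least squares estimator of a mean can use when the series is a polynomial in one covariate. Let the covariate be uniform, with $n$ labeled observations and at least a constant multiple of $n$ unlabeled ones. Suppose the regression function is Lipschitz and the response has bounded conditional variance and density. At degree $\sqrt{n\log n}+y\sqrt n$, the estimator agrees with the oracle to first order with limiting probability $\Phi(-y/\sqrt{2\log2})^2$. On the remaining event its error is of larger order than $n^{-1/2}$.

We also prove a lower bound for all estimators, and attain it. Suppose the uniform covariate law is known, the polynomial coefficients are unrestricted, and the deviation from the best polynomial has a bounded $r$th moment, $r>2$. Without any smoothness, the sharp threshold for uniform root-$n$ estimation is $\sqrt{(1-2/r)\,n\log n}$, with the same transition window. Both results extend, with explicit thresholds, to densities that vanish like a power at the endpoints.

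*Keywords:* confidence interval, efficiency, minimax lower bound, series estimator, semi-supervised inference.

## 1. Introduction

Unlabeled covariates help to estimate a mean because a fitted regression function can be averaged over more points than were used to fit it. A richer fit removes more variance, but it is less reliable between the labeled points. We find the exact point at which the second effect takes over for polynomial fits.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $X_{n+1},\dots,X_{n+m}$ be further independent copies of $X$. The target is $\theta=\mathbb EY$. Zhang, Brown and Cai (2019), henceforth ZBC, regress $Y$ on an intercept and $q$ functions of $X$, and average the fit $\hat f$:
$$
\hat\theta=\frac1{n+m}\sum_{i=1}^{n+m}\hat f(X_i).\tag{1.1}
$$
In the *ideal* setting $m=\infty$, the average is an integral against the known law of $X$. Their benchmark is the oracle estimator
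$$
\hat\theta^*=\frac1n\sum_{i=1}^n\{Y_i-\xi(X_i)\}+\frac1{n+m}\sum_{i=1}^{n+m}\xi(X_i),\qquad \xi(x)=\mathbb E(Y\mid X=x).
$$
Their Theorem 7 gives oracle performance for a bounded basis with $q=o(\sqrt n)$, provided the standardized covariates are uniformly bounded or sub-Gaussian. Polynomials are the most familiar bounded basis, and they fail this proviso.

We show that for polynomials and uniform $X$, the order $\sqrt n$ can be exceeded by a factor of $\sqrt{\log n}$ and no more. The thresholds are as follows.

| Property | Conditions | Critical degree |
|---|---|---|
| $\hat\theta$ matches the oracle | Lipschitz $\xi$, bounded conditional variance and density, $m\gtrsim n$ | $\sqrt{n\log n}$ |
| $\hat\theta$ is consistent | The same | $\sqrt{2n\log n}$ |
| Some estimator is uniformly root-$n$ consistent | ZBC's fourth moment bound, unrestricted coefficients, $m=\infty$ | $\sqrt{n\log n/2}$ |

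We also obtain the limiting probability of success inside the first and third transitions. For example, at $q=\lfloor\sqrt{n\log n}\rfloor$ the nominal 95% interval of ZBC has limiting coverage 23.75%.

The usual theory of series estimators works where the empirical Gram matrix is close to its expectation. For polynomials and uniform $X$, the conditions of Cohen, Davenport and Leviatan (2013), Belloni et al. (2015) and Chen and Christensen (2015) require $q^2\log q\lesssim n$. Portier and Segers (2019) study the ideal version of (1.1) as a control variate method, under a leverage condition that here means $q^3=o(n)$. Our range includes degrees at which the smallest eigenvalue of the Gram matrix is polynomially small in $n$. Cross-fitted estimators are efficient when their regression fit is consistent (Zhang and Bradic, 2022; Kim et al., 2024), but those results do not locate the degree at which a polynomial fit fails.

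The closest work on the failure mechanism concerns deterministic nodes. Coppersmith and Rivlin (1992) showed that a polynomial bounded by one on $n$ equispaced points can reach $\exp\{\Theta(q^2/n)\}$. Rakhmanov (2007) determined where this growth occurs, and Adcock, Platte and Shadrin (2019) gave lower bounds for other node densities. Wilson (1970) and Huybrechs (2009) studied the related quadrature problem. Our construction borrows the idea of a saturated region from the constrained equilibrium problem of Rakhmanov (1996) and Dragnev and Saff (1997). What we add is an expansion for random nodes that includes the Gaussian fluctuation, a proof that the growth survives integration, and the resulting statistical thresholds.

Section 2 treats the least squares estimator. Section 3 gives the lower bound for all estimators and a procedure that attains it. Section 4 states the result on polynomial growth behind both. The main proofs are in Section 5, and two technical lemmas are proved in the Supplement.

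## 2. Procedures

### 2.1. A Polynomial Model with Random Design

Let $\mu$ be the law of $X$. Write $\mu_n$, $\mu'_m$ and $\bar\mu$ for the empirical measures of the labeled, unlabeled and pooled covariates. When $m=\infty$, set $\mu'_m=\bar\mu=\mu$. We write $\mu f=\int f\,d\mu$.

Let $\Pi_q$ be the polynomials of degree at most $q$, where $1\le q<n$. Let $f_q$ minimize $\mathbb E\{Y-f(X)\}^2$ over $\Pi_q$, and put $\delta=Y-f_q(X)$. We do not assume that $\xi$ is a polynomial. The estimator (1.1) is $\hat\theta=\sum_{i\le n}w_iY_i$, where $w$ is the unique vector in the column space of the design matrix with
$$
\sum_{i\le n}w_if(X_i)=\bar\mu f\qquad\text{for all }f\in\Pi_q.\tag{2.1}
$$

We use three assumptions.

1. *(Design.)* $X$ has density $h(x)\{x(1-x)\}^\alpha$ on $[0,1]$, where $\alpha\ge0$ and $h$ is positive and Lipschitz on $[0,1]$.
2. *(Unlabeled sample.)* Either $m=\infty$, or $m\ge c_0n(\log n)^\alpha$ for a constant $c_0>0$.
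3. *(Response.)* The law of $(X,Y)$ is fixed. The conditional variance and conditional density of $Y$ given $X$ are uniformly bounded, and $\|\xi-f_q\|_{L^2(\mu)}=O(q^{-\alpha-1})$.

By Jackson's theorem, the last condition holds if $\xi$ has Hölder smoothness $\alpha+1$. For $\alpha=0$, Lipschitz continuity suffices.

Put $\kappa=2\alpha+2$ and $h_*=\min\{h(0),h(1)\}$. Define
$$
B=\int_{-\infty}^\infty\operatorname{sech}^\kappa u\,du,\qquad
v=\frac8{(\kappa-1)B}\int_0^\infty u\operatorname{sech}^\kappa u\,du,
$$
$$
\Lambda=2\Big(1-\frac1\kappa\Big)\Big(\frac{q^\kappa}{nh_*B}\Big)^{1/(\kappa-1)},\qquad
\gamma_n(b)=\frac{\Lambda-b\log n}{\sqrt{v\Lambda}}.\tag{2.2}
$$
For $\gamma\in[-\infty,\infty]$, let
$$
p(\gamma)=\begin{cases}\Phi(-\gamma)^2,&h(0)=h(1),\\ \Phi(-\gamma),&h(0)\ne h(1),\end{cases}
$$
where $\Phi$ is the standard normal distribution function. For uniform $X$ we have $\Lambda=q^2/(2n)$ and $v=4\log2$. In that case, for any $b>0$,
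$$
q=\sqrt{2bn\log n}+y\sqrt n+o(\sqrt n)\quad\Longrightarrow\quad\gamma_n(b)\to\frac y{\sqrt{2\log2}}.\tag{2.3}
$$

### 2.2. The Threshold for the Least Squares Estimator

**Theorem 1 (Least squares).** *Suppose Assumptions 1–3 hold and $q\to\infty$.*

*(i) If $\gamma_n(1/2)\to\gamma\in[-\infty,\infty]$, then for every $z>0$,*
$$
\Pr\big(\sqrt n\,|\hat\theta-\hat\theta^*|\le z\big)\to p(\gamma).
$$

*(ii) If $\Lambda/\log n\to\rho\in(1/2,\infty]$, then $\log|\hat\theta-\theta|/\log n\to\rho-1$ in probability.*

The limit in (i) does not depend on $z$. Asymptotically, the estimator either matches the oracle or loses the root-$n$ rate. By (ii), it is still consistent for $\rho<1$ and diverges for $\rho>1$.

The confidence interval of ZBC is $\hat\theta\pm z\hat\nu/\sqrt n$, with
$$
\hat\nu^2=\frac m{n+m}\mathrm{MSE}+\frac n{n+m}\hat\sigma_Y^2.
$$
Here MSE is the residual mean square and $\hat\sigma^2_Y$ is the sample variance of the responses.

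**Corollary 1.** *Under the conditions of Theorem 1(i), if also $q=o(n)$, the coverage of this interval tends to $p(\gamma)\{2\Phi(z)-1\}$.*

**Remark 1.** The critical degree has order $n^{1/\kappa}(\log n)^{1-1/\kappa}$, which is $o(\sqrt n)$ for every $\alpha>0$. The design conditions in ZBC's Theorem 7 therefore cannot simply be deleted. Under our assumptions, their suggested choice $q\asymp n^{1/3}$ matches the oracle if $\alpha\le1/2$ and is inconsistent if $\alpha>1/2$. For a Beta$(2,2)$ covariate, the critical degree is asymptotic to $n^{1/4}(\frac23\log n)^{3/4}$.

## 3. Further Improvements: A Lower Bound for All Estimators

In this section $m=\infty$, and Assumption 3 is dropped. For $2<r<\infty$, let $\mathcal P_r$ be the class of laws with marginal $\mu$ and $\mathbb E|\delta|^r\le1$. The polynomial $f_q$ is unrestricted. Up to scale, $r=4$ is the moment condition in ZBC's risk bounds. Their asymptotic theory rests on the expansion $\hat\theta-\theta=\bar\delta+o_P(n^{-1/2})$, where $\bar\delta=n^{-1}\sum_i\delta_i$. We ask when any estimator can achieve this uniformly over $\mathcal P_r$.

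### 3.1. A Modified Procedure

We cross-fit where the leverage is moderate and treat the remaining region separately. Let $\phi=(\phi_0,\dots,\phi_q)^\top$ be an orthonormal basis of $\Pi_q$ in $L^2(\mu)$, with $\phi_0=1$. Put
$$
K(x)=\|\phi(x)\|^2,\qquad \mathcal B=\{x:K(x)\le n/\log^2n\}.
$$
Split the labeled sample into halves $I_1,I_2$, with empirical measures $\mu_{(1)},\mu_{(2)}$. For $j=1,2$, define
$$
\Sigma_j=\mu_{(j)}(1_{\mathcal B}\phi\phi^\top)+\mu(1_{\mathcal B^c}\phi\phi^\top),\qquad
\chi_j(x)=\frac{|I_{3-j}|}n\,\phi(x)^\top\Sigma_j^{-1}(\mu-\mu_{(3-j)})\phi.
$$
Set $a_i=1_{\mathcal B}(X_i)\chi_j(X_i)/|I_j|$ for $i\in I_j$, and $d\lambda=1_{\mathcal B^c}(\chi_1+\chi_2)\,d\mu$. Let $\tilde f\in\Pi_q$ minimize $\max_{i\le n}|Y_i-f(X_i)|$. The estimator is
$$
\tilde\theta=\bar Y+\sum_{i\le n}a_iY_i+\lambda\tilde f.\tag{3.1}
$$
If either $\Sigma_j$ is singular, use $\bar Y$. The procedure does not depend on $r$.

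### 3.2. The Minimax Threshold

**Theorem 2 (All estimators).** *Suppose Assumption 1 holds and $m=\infty$. Let $2<r<\infty$ and $b=1/2-1/r$.*

*(i) If $\gamma_n(b)\to\gamma\in[-\infty,\infty]$, then for every $z>0$,*
$$
\liminf_{n}\inf_{P\in\mathcal P_r}\Pr\nolimits_P\big(\sqrt n\,|\tilde\theta-\theta-\bar\delta|\le z\big)\ge p(\gamma),
$$
$$
\limsup_{n}\sup_{\check\theta}\inf_{P\in\mathcal P_r}\Pr\nolimits_P\big(\sqrt n\,|\check\theta-\theta|\le z\big)\le p(\gamma),
$$
*where $\check\theta$ ranges over all estimators.*

*(ii) If $\Lambda/\log n\to\rho\in(b,\infty)$, then for every $\epsilon>0$,*
$$
\sup_{P\in\mathcal P_r}\Pr\nolimits_P\big(|\tilde\theta-\theta|>n^{\rho+1/r-1+\epsilon}\big)\to0,\qquad
\inf_{\check\theta}\sup_{P\in\mathcal P_r}\Pr\nolimits_P\big(|\check\theta-\theta|>n^{\rho+1/r-1-\epsilon}\big)\to1.
$$

For uniform $X$, (2.3) places the threshold at $\sqrt{(1-2/r)\,n\log n}$. In particular, if $q\ge(1+\epsilon)\sqrt{n\log n/2}$, no estimator has $\ell_2$ risk $O(1/n)$ uniformly over $\mathcal P_4$.

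**Remark 2.** The lower bound uses the absence of a restriction on $f_q$. It concerns guarantees expressed through $\delta$ alone. If $\operatorname{Var}Y$ is bounded, $\bar Y$ is of course root-$n$ consistent.

**Remark 3.** We do not determine the threshold of ordinary least squares for rough $\xi$. The modified estimator does cover that case. Legendre projections are uniformly bounded on $L^r$ for $4/3<r<4$ (Pollard, 1947). Hence, for uniform $X$ and any fixed law with $\mathbb EY^4<\infty$, Theorem 2 gives $\tilde\theta-\hat\theta^*=o_P(n^{-1/2})$ whenever $q\to\infty$ and $q\le(1-\epsilon)\sqrt{n\log n/2}$.

## 4. Polynomials Bounded on a Random Sample

Both thresholds are governed by
$$
M=\max\Big\{\max_{[0,1]}|f|:\ f\in\Pi_q,\ \max_{i\le n}|f(X_i)|\le1\Big\}.
$$
From now on $L=\log n$, and "w.h.p." means with probability tending to one. Write $x=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. This identifies $\Pi_q$ with the even trigonometric polynomials of degree at most $q$. Let $\varphi_i$ be the angle of $X_i$, and put
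$$
A_0=2\Big(\frac q{nh(0)B}\Big)^{1/(\kappa-1)},\qquad
Z_0=qA_0-2\sum_{i\le n:\ \varphi_i<A_0}\operatorname{arcosh}(A_0/\varphi_i).
$$
Define $A_1,Z_1$ in the same way from $h(1)$ and $\pi-\varphi_i$. Let $Z=\max(Z_0,Z_1)$, and let $W$ be the set of $x$ for which $\varphi\le A_0L^8$ or $\pi-\varphi\le A_1L^8$.

**Theorem 3 (Polynomial growth).** *Suppose Assumptions 1 and 2 hold and $\Lambda\asymp L$. Put $\Delta=L^{0.46}$.*

*(i) For each real $\gamma$, $\Pr(Z\le\Lambda-\gamma\sqrt{v\Lambda})\to p(\gamma)$.*

*(ii) W.h.p., $M\le e^{Z+\Delta}$.*

*(iii) W.h.p., there is an $f\in\Pi_q$ with*
$$
\sum_{i\le n}|f(X_i)|\le1,\qquad \sup_{[0,1]\setminus W}|f|\le\frac1n,\qquad n|\bar\mu f|\ge e^{Z-\Delta}.
$$

In this range $1/n\le\mu(W)\le L^C/n$. So (iii) with $m=\infty$ gives a converse to (ii), and $\log M=Z+O_P(\Delta)$. For uniform $X$ and $q\asymp\sqrt{n\log n}$, this yields
$$
\frac{\log M-q^2/(2n)}{q\sqrt{2\log2/n}}\ \xrightarrow{d}\ \max(N_0,N_1),
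$$
where $N_0,N_1$ are independent standard normal variables.

**Remark 4.** By the Cauchy–Schwarz inequality, the polynomial in (iii) with $m=\infty$ satisfies $\mu_nf^2/\mu f^2\le e^{-2Z+3\Delta}$. For uniform $X$ and $q\sim c\sqrt{n\log n}$, the smallest eigenvalue of $\mu_n(\phi\phi^\top)$ is therefore at most $n^{-c^2+o_P(1)}$. Theorem 1 nevertheless gives oracle performance for every $c<1$.

## 5. Proofs of the Main Results

The positive constants $c,C$ do not depend on $n$ and may change between occurrences. Throughout, $n$ is large.

### 5.1. Proofs for the Estimators

We use the following lemma, in which $\|\lambda\|$ is the total variation norm.

**Lemma 1.** *Suppose Assumption 1 holds and $\Lambda=O(L)$. W.h.p., the quantities in Section 3.1 are well defined and*
$$
(\mu-\mu_n)f=\sum_ia_if(X_i)+\lambda f\quad(f\in\Pi_q),\qquad \|\lambda\|\le L^C/n.\tag{5.1}
$$
*Moreover $\|a\|_2=O_P(\sqrt q/n)$, and $\lambda=0$ unless $q^\kappa\ge cn/L^2$. Under Assumption 2, $\bar\mu-\mu_n$ has a representation with the same properties. For the weights of Section 3.1, $\sum_ia_i\delta_i=o_P(n^{-1/2})$ uniformly over $\mathcal P_r$.*

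**Proof of Theorem 1.** Put $w_i^\circ=w_i-1/n$, $\varepsilon_i=Y_i-\xi(X_i)$ and $\xi^\perp=\xi-f_q$. By (2.1),
$$
\hat\theta-\hat\theta^*=\sum_iw_i^\circ\{\varepsilon_i+\xi^\perp(X_i)\}+(\mu_n-\bar\mu)\xi^\perp.
$$
The last term is $o_P(n^{-1/2})$. Conditioning on the covariates for the noise, and using Cauchy–Schwarz for $\xi^\perp$, shows that the sum is at most
$$
O_P(1)\,\|w^\circ\|_2\,(1+\sqrt n\,q^{-\kappa/2})
$$
in absolute value.

Suppose $\Lambda=O(L)$. Since $w^\circ$ lies in the column space, Lemma 1 gives
$$
\|w^\circ\|_2=\sup_{f\in\Pi_q}\frac{|(\bar\mu-\mu_n)f|}{\{\sum_if(X_i)^2\}^{1/2}}\le O_P(\sqrt q/n)+M\|\lambda\|.
$$
We have $\sqrt{q/n}+q^{(1-\kappa)/2}\to0$. Also $\sqrt n\,q^{-\kappa/2}\le CL$ whenever $\lambda\neq0$. Therefore, w.h.p.,
$$
\sqrt n\,|\hat\theta-\hat\theta^*|\le o_P(1)+L^CM/\sqrt n.\tag{5.2}
$$

For the converse, choose $i$ to maximize $|w_i^\circ|$, and condition on all covariates and the other responses. Then $\hat\theta-\hat\theta^*$ is affine in $Y_i$ with slope $w_i^\circ$. The bounded conditional density gives $|\hat\theta-\hat\theta^*|\ge\|w^\circ\|_\infty/L$ w.h.p. If $\Lambda\asymp L$, insert the polynomial of Theorem 3(iii) into (2.1) to obtain $\|w\|_\infty\ge e^{Z-\Delta}/n$. Thus, w.h.p.,
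$$
|\hat\theta-\hat\theta^*|\ge\frac{e^{Z-\Delta}-1}{nL}.\tag{5.3}
$$

Let $\Lambda\asymp L$. By (5.2), (5.3) and Theorem 3(ii), the variable $\sqrt n|\hat\theta-\hat\theta^*|$ tends in probability to zero on $\{Z<L/2-2\Delta\}$ and to infinity on $\{Z>L/2+2\Delta\}$. As $\Delta=o(\sqrt L)$, part (i) follows from Theorem 3(i). Part (ii) follows from the same bounds, since $Z=\Lambda+O_P(\sqrt L)$ and $\hat\theta^*-\theta=O_P(n^{-1/2})$.

By passing to subsequences, it remains to consider $\Lambda/L\to0$ and $\Lambda/L\to\infty$. In the first case, $M$ is nondecreasing in the degree, so comparison with larger degrees gives $M=n^{o_P(1)}$, and (5.2) applies. In the second, (5.3) holds with the $Z$ of any smaller degree covered by Theorem 3, because its test polynomial belongs to $\Pi_q$. The error therefore exceeds every fixed power of $n$ w.h.p. ∎

**Proof of Corollary 1.** Put $\sigma^2=\mathbb E\operatorname{Var}(Y\mid X)>0$ and $\nu^2=\sigma^2+\frac n{n+m}\operatorname{Var}\xi(X)$. The projection of $(\varepsilon_i)$ on the column space has expected squared norm $O(q)$, and $\sum_i\xi^\perp(X_i)^2=o_P(n)$. Hence $\mathrm{MSE}\to\sigma^2$ and $\hat\nu/\nu\to1$ in probability. Also $\sqrt n(\hat\theta^*-\theta)/\nu$ is asymptotically standard normal. This settles $\gamma=\pm\infty$.

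For finite $\gamma$, apply the Lindeberg theorem to the standardized vector $(Z_0,Z_1,\hat\theta^*)$. By Cauchy–Schwarz, the correlation of $\hat\theta^*$ with either $Z_j$ is at most $C\|(\xi-\theta)1_W\|_{L^2(\mu)}\to0$. So $\hat\theta^*$ is asymptotically independent of the two events in the preceding proof, which gives the result. ∎

**Proof of Theorem 2.** *Upper bound.* Suppose $\Lambda=O(L)$. Applying (5.1) to $f_q$ gives
$$
\tilde\theta-\theta-\bar\delta=\sum_ia_i\delta_i+\lambda(\tilde f-f_q).
$$
The definition of $\tilde f$ gives $\|\tilde f-f_q\|_\infty\le2M\max_i|\delta_i|$, and $\max_i|\delta_i|=O_P(n^{1/r})$ uniformly over $\mathcal P_r$. Hence, w.h.p. and uniformly,
$$
\sqrt n\,|\tilde\theta-\theta-\bar\delta|\le o_P(1)+L^CMn^{-b}.\tag{5.4}
$$

*Lower bound.* Suppose $\Lambda\asymp L$. Consider
$$
Y=\beta^\top\phi(X)+\sigma(X)N_0,\qquad
\sigma(x)=c_r\{1_{W^c}(x)+\mu(W)^{-1/r}1_W(x)\},
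$$
where $N_0$ is standard normal and independent of $X$. For small $c_r$, these laws belong to $\mathcal P_r$ for every $\beta$.

We use the standard diffuse prior argument; see Mourtada (2022) for its use in prediction. Under the prior $\beta\sim N(0,sI)$, the posterior of $\theta=\beta_0$ is normal. As $s\to\infty$, its variance increases to
$$
\varsigma^2=\sup_{f\in\Pi_q}\frac{(\mu f)^2}{\sum_if(X_i)^2/\sigma(X_i)^2}.
$$
By bounded convergence, every estimator satisfies
$$
\inf_{P\in\mathcal P_r}\Pr\nolimits_P(|\check\theta-\theta|\le x)\le\mathbb E\min(1,x/\varsigma).\tag{5.5}
$$
For the polynomial in Theorem 3(iii), the denominator above is at most $C\{\mu(W)^{2/r}+1/n\}\le L^Cn^{-2/r}$. Therefore, w.h.p.,
$$
\sqrt n\,\varsigma\ge e^{Z-2\Delta}n^{-b}.\tag{5.6}
$$

When $\Lambda\asymp L$, both parts follow from (5.4)–(5.6) and Theorem 3. If $\Lambda/L\to0$, only the upper bound needs proof, and $M=n^{o_P(1)}$ as before. If $\Lambda/L\to\infty$, only the lower bound needs proof, and we use the submodel of a smaller degree with $\Lambda\sim L$. ∎

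### 5.2. Proof of Theorem 3

We work at the endpoint $0$; the other is treated identically. Write $A=A_0$ and $T=qA\asymp L$. Call $t_i=\varphi_i/A$, $i\le n$, the *nodes*. Set
$$
D=L^{4/9},\qquad R=L^8,\qquad d=L^{-20\kappa},\qquad t_0=L^{-11/(20\kappa)}.
$$
The angle has density $h(x)\{(\sin\varphi)/2\}^{\kappa-1}$, and $A\asymp(L/n)^{1/\kappa}$. So the mean measure of the nodes on $[0,R]$ is
$$
\frac TB\,t^{\kappa-1}\{1+O(n^{-c})\}\,dt.\tag{5.7}
$$
The relative error changes each expectation computed below by $o(1)$, and we omit it.

The next lemma supplies an entire function that vanishes at every node below $1$ and at selected nodes beyond $1$.

**Lemma 2.** *Let $T'\in\{T-1,T+1\}$. W.h.p. there is a set $S\subset(0,\infty)$, determined by the nodes, with these properties:*

- *$S$ contains all nodes in $(0,1)$, and every point of $S\cap(0,R]$ is a node;*
- *the points of $\pm S$ are $3d$-separated;*
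- *$\#(S\cap[1,t])\le CLt$ for $t\ge1$.*

*Furthermore, with $\omega(z)=(L+|z|)^{CD}$, the function*
$$
\Omega(z)=e^{Z_0+T'-T}\prod_{s\in S}(1-z^2/s^2)
$$
*satisfies the following.*

*(a) It has exponential type at most $T'$. For large $|z|$ at distance at least $d$ from $\pm S$, $|\Omega(z)|\ge e^{T'|\operatorname{Im}z|}/\omega(z)$.*

*(b) For real $t$, $|\Omega(t)|\le e^{Z_0}\omega(t)$. Also $|\Omega(t)|\le|\Omega(t_0)|\omega(t)$ for $t\ge t_0$, and $|\Omega(t)|\le\omega(t)$ for $t\ge1$.*

*(c) For $s\in S$, $|\Omega'(s)|\ge1/\omega(s)$.*

We also use the window
$$
\psi(z)=\Big\{\frac{\sin(z/L^4)}{z/L^4}\Big\}^{2N},\qquad N=\lceil L^2\rceil.
$$
It has exponential type at most $1$. On the real line $0\le\psi\le1$, with $\psi(t)\ge1/2$ for $|t|\le L^3$ and $\psi(t)\le|t|^{-N}$ for $|t|\ge R$.

**Proof of (i).** By (5.7), the expected number of nodes below $\operatorname{sech}u$ is $T\operatorname{sech}^\kappa u/(\kappa B)$. Hence
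$$
\mathbb EZ_0=T(1-1/\kappa)+o(1),\qquad
\operatorname{Var}Z_0=\frac{8T}{\kappa B}\int_0^\infty u\operatorname{sech}^\kappa u\,du+o(1).
$$
If $h(0)=h_*$, these are $\Lambda+o(1)$ and $v\Lambda+o(1)$. The third absolute moments of the summands add to $O(L)$, and $\operatorname{Cov}(Z_0,Z_1)=O(L^2/n)$. By Lyapunov's theorem, $Z_0$ and $Z_1$ are asymptotically independent and normal. If $h(0)\ne h(1)$, their means differ by at least $cL$, so only the endpoint with the smaller value of $h$ contributes to the maximum. ∎

**Proof of (ii).** Let $F$ be an even trigonometric polynomial of degree at most $q$, with $\|F\|_\infty=|F(\varphi_*)|=1$ and $\varphi_*\in[0,\pi]$. Bernstein's inequality gives $\|F'\|_\infty\le q$.

In $[A_0L^3/2,\pi-A_1L^3/2]$, an interval of length $1/(4q)$ contains at least $cL^3$ sample angles in expectation. By a union bound, w.h.p. every point of this range is within $1/(2q)$ of a sample angle. If $\varphi_*$ lies there, then $\max_i|F(\varphi_i)|\ge1/2$.

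Otherwise we may suppose $\varphi_*\le AL^3/2$. Take $T'=T+1$ in Lemma 2, and put $H(z)=F(Az)\psi(z)$. Choose a real $t$ within $d$ of $\varphi_*/A$ and at distance at least $d$ from $\pm S$. Then $|H(t)|\ge1/4$.

For fixed $n$, we have $H(z)=O(|z|^{-2N}e^{T'|\operatorname{Im}z|})$. By Lemma 2(a), $H/\Omega\to0$ uniformly on a sequence of expanding circles. The residue theorem gives
$$
H(t)=\Omega(t)\sum_{s\in\pm S}\frac{H(s)}{\Omega'(s)(t-s)}.
$$
There are at most $L^C$ terms with $|s|\le R$, and in each of them $|s|$ is a node. For the others, $\sum_{s\in S,\,s>R}s^{-N}\omega(s)\le e^{-L^2}$. Parts (b) and (c) of the lemma now give
$$
\frac14\le e^{Z_0}L^{CD}\Big\{\max_i|F(\varphi_i)|+e^{-L^2}\Big\}.
$$
Since $Z_0\le T=O(L)$, the contribution of $e^{-L^2}$ tends to zero. Since $D\log L=o(\Delta)$, the claim follows. ∎

**Proof of (iii).** The function $\Omega$ is large near zero, but it changes sign there. To exclude cancellation in its integral, we use the randomness of its first zeros.

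*Step 1: removing the first zeros.* Label the nodes in $(0,t_0]$ as $t_1,\dots,t_k$, in the order of their sample indices. W.h.p., both $k$ and the number $k'$ of nodes in $(t_0,2t_0]$ are of order $L^{9/20}$. Given their indices and all other covariates, $t_1,\dots,t_k$ are independent, with densities at most $C/t_0$.

Replace them by conditionally independent copies $t_1',\dots,t_k'$. The new sample has the original law. Apply Lemma 2 to it with $T'=T-1$, and put
$$
\Omega_*(z)=\frac{\Omega(z)}{\prod_{i\le k}(1-z^2/t_i'^2)}=\Omega(0)\prod_{s\in S,\ s>t_0}(1-z^2/s^2).
$$
This function does not depend on the positions $t_1,\dots,t_k$. It is positive and decreasing on $[0,t_0]$. Since $t_i'\ge d$, we have $\log\Omega(0)\ge Z_0-Ck\log L$.

Let $t_*=L^{-1/3}\le t_0/2$. W.h.p.,
$$
\Omega_*(t_*)\ge\Omega(0)e^{-D},\qquad
\Omega_*(t_*)\ge(5/4)^{k'}\Omega_*(t_0),\qquad
\max_{[t_0,R]}|\Omega_*|\le L^{CD}\Omega_*(t_0).\tag{5.8}
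$$
The first inequality holds because $\sum_{s\in S,\,s>t_0}s^{-2}=O_P(L\log L)$. The second compares the products factor by factor: each $s\in(t_0,2t_0]$ contributes a ratio of at least $5/4$. The third follows from Lemma 2(b), since the removed product increases in modulus on $[t_0,\infty)$.

Let $Q$ be the image of $n\mu'_m$ on the $t$ scale. Assumption 2 gives $m\mu\{t\le t_*\}\ge cL^{\kappa/6}\to\infty$ when $m$ is finite. Thus, for finite or infinite $m$, w.h.p. $Q[0,t_*]\ge L^{-C}$ and $Q[0,R]\le L^C$. As $D\log L=o(k')$, (5.8) shows that the contribution of $[0,t_*]$ dominates in
$$
J_0:=\int_{[0,R]}\Omega_*\psi\,dQ\ \ge\ \exp(Z_0-CL^{9/20}\log L).
$$

*Step 2: restoring the zeros.* Define
$$
J_j=\int_{[0,R]}\Omega_*(t)\psi(t)\prod_{i\le j}(t_i^2-t^2)\,dQ(t).
$$
Then $J_j$ is affine in $t_j^2$ with slope $J_{j-1}$, and neither coefficient depends on $t_j$. The conditional probability that $t_j^2$ lies in a given interval of length $2d$ is at most $C\sqrt d/t_0$. So $|J_j|\ge d|J_{j-1}|$ for all $j\le k$, except with probability $Ck\sqrt d/t_0\to0$. Therefore, w.h.p.,
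$$
|J_k|\ge\exp(Z_0-CL^{9/20}\log L).\tag{5.9}
$$

*Step 3: forming a polynomial.* Put $H(z)=\Omega_*(z)\psi(z)\prod_{i\le k}(t_i^2-z^2)$. It is even, has exponential type at most $T$, and vanishes at every original node below $1$. For $t\ge1$,
$$
|H(t)|=|\Omega(t)|\psi(t)\prod_{i\le k}\frac{t_i'^2(t^2-t_i^2)}{t^2-t_i'^2}\le\omega(t)\psi(t).
$$
By the Paley–Wiener theorem, the Fourier transform of $H(\cdot/A)$ is supported in $[-q,q]$. Hence
$$
F(\varphi)=\sum_{l\in\mathbb Z}H\big((\varphi+2\pi l)/A\big)
$$
is an even trigonometric polynomial of degree at most $q$. On $[0,\pi]$ it differs from $H(\varphi/A)1\{\varphi\le AR\}$ by at most $e^{-L^2}$.

W.h.p. there are at most $L^C$ nodes in $[1,R]$. The corresponding $f\in\Pi_q$ therefore satisfies
$$
\sum_i|f(X_i)|\le L^{CD},\qquad \sup_{[0,1]\setminus W}|f|\le1/n,\qquad n|\mu'_mf|\ge|J_k|-1.
$$
Finally, $n|\bar\mu f|\ge cn|\mu'_mf|-\sum_i|f(X_i)|$, and $Z_0\ge cL$ w.h.p. Divide $f$ by $L^{CD}$ and apply (5.9). Carrying out this construction at both endpoints, and choosing the one with the larger $Z_j$, proves (iii). ∎

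## Supplement: Proofs of Technical Lemmas

**Proof of Lemma 1.** The classical estimate for Jacobi Christoffel functions (Nevai, 1979, Section 6.3) is
$$
K(x)\le Cq\big\{\sqrt{x(1-x)}+1/q\big\}^{1-\kappa}.
$$
It applies to $\mu$ because $K(x)=\sup_{f\in\Pi_q}f(x)^2/\mu f^2$ and $h$ is bounded below. Since $\Lambda=O(L)$, it gives
$$
\sup K\le Cq^\kappa\le nL^C,\qquad \mu(\mathcal B^c)\le C(qL^2/n)^{\kappa/(\kappa-1)}\le L^C/n.
$$
In particular, $\mathcal B^c$ is empty unless $q^\kappa\ge cn/L^2$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric matrices $E_i$ of dimension $q+1$, with $\|E_i\|\le R_0$ and $\|\sum_i\mathbb EE_i^2\|\le V_0$,
$$
\Pr\Big(\Big\|\sum_iE_i\Big\|\ge x\Big)\le2(q+1)\exp\Big\{-\frac{x^2}{2V_0+2R_0x/3}\Big\}.
$$
It applies to $\Sigma_j-I$ with $R_0,V_0\le C/L^2$. So $\Sigma_j\succeq I/2$ w.h.p.

Condition on the first half of the sample, and suppose $\Sigma_1\succeq I/2$. The vector $g=(\mu-\mu_{(2)})\phi$ is centered, with covariance at most $CI/n$. Put $\chi=\phi^\top\Sigma_1^{-1}g$. For $f=\beta^\top\phi$,
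$$
(\mu-\mu_{(2)})f=g^\top\Sigma_1^{-1}\Sigma_1\beta=\mu_{(1)}(1_{\mathcal B}\chi f)+\mu(1_{\mathcal B^c}\chi f).
$$
The covariance bound gives
$$
\mathbb E\,\mu_{(1)}(1_{\mathcal B}\chi^2)\le\mathbb E\,g^\top\Sigma_1^{-1}g\le Cq/n,\qquad
\mathbb E|\chi(x)|\le C\sqrt{K(x)/n}\le L^C.
$$
Combining the two halves proves (5.1) and the bound on $\|a\|_2$. The same argument applies to $g=(\mu'_m-\mu)\phi$, and
$$
\bar\mu-\mu_n=\frac m{n+m}\{(\mu-\mu_n)+(\mu'_m-\mu)\}.
$$

For the last claim, let $g_\delta=|I_1|^{-1}\sum_{i\in I_1}1_{\mathcal B}(X_i)\phi(X_i)\delta_i$. The conditional second moment of $\sum_{i\in I_1}a_i\delta_i$ is at most $C\|g_\delta\|^2/n$. Since $\mathbb E\phi(X)\delta=0$, Bessel's and Hölder's inequalities give
$$
\mathbb E\|g_\delta\|^2\le\mathbb E\{\delta^21_{\mathcal B^c}(X)\}+\frac{C\,\mathbb E\delta^2}{L^2}\le\mu(\mathcal B^c)^{1-2/r}+\frac C{L^2}\to0,
$$
uniformly over $\mathcal P_r$. The second half is treated identically. ∎

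**Proof of Lemma 2.** For nodes below $1$, write $\eta_i=\sqrt{1-t_i^2}$. By (5.7), a union bound and Markov's inequality, w.h.p. the nodes in $[0,R]$ together with $0,t_0,1$ are $3d$-separated, and
$$
\sum_{t_i<1}1/\eta_i\le L^2.\tag{S.1}
$$

*Step 1: the target for $\log|\Omega|$.* Let $\zeta(z)=\sqrt{1-z^2}$, with nonnegative real part. Then $|\operatorname{Im}z|\le\operatorname{Re}\zeta\le1+|z|$. Define
$$
V(z)=T'\operatorname{Re}\zeta+\sum_{t_i<1}\log\Big|\frac{\zeta-\eta_i}{\zeta+\eta_i}\Big|,\qquad
\Gamma(u)=\frac{T'u}\pi-\frac2\pi\sum_{t_i<1}\arctan\frac u{\eta_i}.
$$
We have $V(0)=Z_0+T'-T$, $V\le T'\operatorname{Re}\zeta$, and $V(t)=0$ for real $|t|\ge1$. We parametrize $t\ge1$ by $u=\sqrt{t^2-1}$. The standard integrals
$$
\int_0^\infty\log\frac{|u^2+\zeta^2|}{u^2+1}\,du=\pi(\operatorname{Re}\zeta-1),\qquad
\int_0^\infty\frac{\eta\log|u^2+\zeta^2|}{u^2+\eta^2}\,du=\pi\log|\zeta+\eta|
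$$
give
$$
V(z)=V(0)+\sum_{t_i<1}\log\Big|1-\frac{z^2}{t_i^2}\Big|+\int_0^\infty\log\Big|1-\frac{z^2}{1+u^2}\Big|\,d\Gamma(u).\tag{S.2}
$$
Thus $\Gamma$ prescribes how many zeros to place beyond $1$.

On $[0,1]$, let $\bar V$ be obtained from the definition of $V$ by truncating each logarithm from below at $3\log d$. Then $V\le\bar V$ and $\bar V(1)=0$. Since $|\zeta(t)-\eta_i|/(\zeta(t)+\eta_i)\ge(t-t_i)^2/4$, we have $V=\bar V$ at distance at least $d$ from the nodes.

For an interval $I$ on the $u$ scale, let $\Gamma(I)$ be the increment of $\Gamma$, and let $\mathcal N(I)$ count the nodes in $I$. We claim that, w.h.p.,
$$
-D\le\Gamma(I)\le\mathcal N(I)+D\quad\text{for all intervals within }1\le t\le R,\tag{S.3}
$$
$$
\bar V(t)\le\bar V(t')+D\quad\text{for all }0\le t'\le t\le1.\tag{S.4}
$$

*Step 2: expectations.* First replace $T'$ by $T$. With $\eta=\sqrt{1-y^2}$, we have $B=2\int_0^1y^{\kappa-1}\eta^{-1}dy$. Therefore
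$$
\mathbb E\,\Gamma'(u)=\frac{2T}{\pi B}\int_0^1\frac{u^2y^{\kappa-1}}{\eta(u^2+\eta^2)}\,dy.
$$
This is at least $Tu^2/\{\pi(1+u^2)\}$. Replacing $y^{\kappa-1}$ by $1$ bounds it above by $(T/B)u/t$. The node intensity on the $u$ scale is $(T/B)(u/t)t^{\kappa-1}$, which exceeds that upper bound by at least $cL\min(u^3,1)$. So, for an interval of length $\ell$,
$$
\min\{\mathbb E\Gamma(I),\ \mathbb E\mathcal N(I)-\mathbb E\Gamma(I)\}\ge cL\min(\ell^4,\ell).\tag{S.5}
$$

For $0<t<1$, differentiate $\mathbb EV(t)$ with respect to $\zeta$. The derivative is a principal value integral. Using the classical identity $\mathrm{p.v.}\int_0^1\{\eta(y^2-t^2)\}^{-1}dy=0$, we obtain
$$
\frac{d}{d\zeta}\mathbb EV(t)=\frac{2T\zeta^2}B\int_0^1\frac{y^{\kappa-1}-t^{\kappa-1}}{y^2-t^2}\,\frac{dy}\eta\ \ge\ cL\zeta^2.
$$
The inequality holds because the quotient is at least $y^{\kappa-2}/2$, by convexity. Truncation changes $\mathbb EV$ by $o(1)$, and restoring $T'$ changes it by at most $1$. Hence, for $t'\le t$ and $\ell=\zeta(t')-\zeta(t)$,
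$$
\mathbb E\{\bar V(t')-\bar V(t)\}\ge cL\ell^3-O(1).\tag{S.6}
$$

*Step 3: concentration.* Put $x_\ell=L\min(\ell^4,\ell)+D$. Considering separately $\ell\le L^{-5/36}$ and $\ell>L^{-5/36}$ shows that
$$
\frac{x_\ell^2}{L\ell+x_\ell\log L}\ge cL^{1/36}\qquad(\ell>0).\tag{S.7}
$$

For (S.3), write $\Gamma(I)=T'\ell/\pi-\mathcal H(I)$. Both $\mathcal H(I)$ and $\mathcal H(I)+\mathcal N(I)$ are sums of independent variables in $[0,1]$. By (S.5), their means lie respectively below and above $T\ell/\pi$, by at least $cL\min(\ell^4,\ell)$. Also $|T'-T|\ell=o(x_\ell)$ uniformly in $\ell$. The Chernoff bounds and (S.7) give (S.3) for a fixed interval, with $D/2$ in place of $D$, except with probability $2e^{-cL^{1/36}}$. Take a union bound over endpoints on a grid of mesh $1/L$. Since $\mathcal H$ and $\mathcal N$ are positive measures, passing to arbitrary intervals costs $O(1)$.

For (S.4), the summands of $\bar V(t')-\bar V(t)$ are bounded by $C\log L$. Since $\kappa\ge2$, the mean measure of the $\eta_i$ is at most $CL\,d\eta$. By scaling,
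$$
\int_{\mathbb R}\big(\log|\eta-\zeta|-\log|\eta-\zeta'|\big)^2d\eta=C|\zeta-\zeta'|.
$$
The total variance is therefore at most $CL\ell$. Bernstein's inequality, (S.6) and (S.7) give (S.4) for a fixed pair, with $D/2$, except with probability $e^{-cL^{1/36}}$. By (S.1), $\bar V$ is Lipschitz in $\zeta$ with constant at most $T'+2d^{-3}L^2$. A union bound over a grid of $L^C$ points proves (S.4).

*Step 4: choosing the zeros.* Take as candidates the nodes in $[1,R]$ and the points $R+j/L^2$, $j\ge1$. Let $\mathcal N$ now count candidates. For $t\ge R$, (S.1) gives $0\le d\Gamma/dt\le L^2$. So (S.3) holds for all intervals, with $D+1$ in place of $D$.

Go through the candidates in increasing order. Accept the candidate at $u$ if fewer than $\Gamma(u)$ have already been accepted. Let $\mathcal A(u)$ count the acceptances up to $u$.

If $u'$ is the last acceptance up to $u$, then $\mathcal A(u)\le\Gamma(u')+1\le\Gamma(u)+D+2$. If $u''$ is the last rejection up to $u$, then
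$$
\mathcal A(u)\ge\Gamma(u'')+\mathcal N((u'',u])\ge\Gamma(u)-D-1.
$$
In either case, use $0$ if there is no such point. Thus $|\mathcal A-\Gamma|\le D+2$. Let $S$ consist of the accepted candidates and all nodes below $1$. It has the three listed properties.

*Step 5: comparing $\log|\Omega|$ with $V$.* By (S.2),
$$
\log|\Omega(z)|-V(z)=\int_{t\ge1}\log|1-z^2/t^2|\,d(\mathcal A-\Gamma).
$$
Replace the kernel by
$$
k_z(t)=\log(|t-z|\vee d)+\log(|t+z|\vee d)-2\log t.
$$
This can only increase the integral against $\mathcal A$, and leaves it unchanged if $z$ is at distance at least $d$ from $\pm S$. It changes the integral against $\Gamma$ by at most $CL^2\sqrt d=o(1)$. Indeed, $|\Gamma'|\le CL^2$ by (S.1), and a $t$-interval of length $\ell\le1$ has $u$-length at most $C\sqrt\ell$.

The function $k_z$ tends to zero at infinity and has total variation at most $C\log(L+|z|)$ on $[1,\infty)$. To see this, note that each of its three terms has at most two monotone pieces on $[1,2|z|+2]$, and that $k_z'(t)=O(|z|^2/t^3)$ beyond this interval. Integration by parts gives
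$$
\log|\Omega(z)|\le V(z)+CD\log(L+|z|)\quad\text{for all }z,
$$
$$
\log|\Omega(z)|\ge V(z)-CD\log(L+|z|)\quad\text{if }\operatorname{dist}(z,\pm S)\ge d.
$$

Part (a) follows, because $V(z)-T'\operatorname{Re}\zeta\to0$ as $|z|\to\infty$. Part (b) follows from (S.4) with $t'=0$ and $t'=t_0$, together with $V=0$ on $[1,\infty)$.

For (c), (S.4) with $t=1$ gives $\bar V\ge-D$. Hence $|\Omega(s\pm d)|\ge1/\omega(s)$ for $s\in S$. The function $\Omega(t)/(t-s)$ is a limit of products of real linear factors and has no zero in $[s-d,s+d]$. Its modulus is therefore log-concave there, so
$$
|\Omega'(s)|\ge\min_\pm|\Omega(s\pm d)|/d\ge1/\omega(s).\qquad∎
$$
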